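# Observation horizon and nonparametric inference for the interaction of small variance self-stabilizing stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe, on a fixed time interval, $n$ paths of a self-stabilizing diffusion in $\mathbb R^d$ started from a point, with noise amplitude $\varepsilon$. The paths are either independent or form the associated particle system. The classical drift $V$ and the interaction $\Phi$ are unknown functions, and $\Phi$ has Hölder smoothness $s$. We prove that the data have a horizon, of order $\varepsilon\sqrt{\log n}$. The minimax risk for $\Phi$ at distance $r$ is of order $(r/\log n)^s$ inside the horizon and $r^s$ beyond it. Learning the force at a fixed distance therefore requires exponentially many paths in $\varepsilon^{-2}$, and this suffices. Around the linear model we locate the horizon exactly. It is $\sqrt{\kappa/2}$ times the radius of the cloud of particles, where $\kappa\in(2.63,3)$ is $4/\pi$ times the logarithmic capacity of an explicit planar set, in every dimension. The main tool is an observability inequality, obtained by continuing the marginal laws to complex time uniformly in $\varepsilon$.

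**Keywords and phrases:** McKean–Vlasov equation, small noise, interaction function, minimax rate, analytic continuation, harmonic measure.

**AMS Classification.** 60J60, 62G05, 62M05, 30C85.

## 1. Introduction

A population released from one point moves under an external field, a weak Brownian noise and the mutual forces of its members. We ask how much of the mutual force can be recovered from the trajectories. The model is

$$dX_t=V(X_t)\,dt-\Phi*u_t(X_t)\,dt+\varepsilon\,dW_t,\qquad X_0=0,\quad t\in[0,T],\tag{1}$$

where $W$ is a Brownian motion in $\mathbb R^d$, $u_t$ is the law of $X_t$, and $0<\varepsilon\le1$.

Genon-Catalot and Larédo (2021a) treat parametric $V$ and $\Phi$ in dimension one. They show that one path does not determine the interaction parameter, and that $n$ paths with $n\varepsilon^2\to0$ determine it at rate $\sqrt n$. Their limiting information involves $\Phi$ only through its slope at the origin, so the force between distant individuals is supplied by the parametric form. We determine when the data themselves measure that force, and how accurately.

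There are two main results.

* With $V$ and $\Phi$ both unknown, the minimax risk for $\Phi$ on the ball of radius $r$ is of order
$$\Big(\frac r{\log n}\Big)^s\ \text{ if } r\le c_1\varepsilon\sqrt{\log n},\qquad\qquad r^s\ \text{ if } r\ge C_1\varepsilon\sqrt{\log n}$$
(Theorem 4.1). For fixed noise, this gives the rate $(\log n)^{-s}$.
* Around the linear model, the transition is sharp. Let $\Sigma_T$ be the variance of a coordinate of $X_T$. Departures from linearity are uniformly detectable up to the distance $\sqrt{\kappa\Sigma_T\log n}$, and no further (Theorem 5.1). The constant $\kappa$ is universal.

Here is why the first rate is better than one might expect. Particles first reach distance $r$ from the centre at a time $t_0\asymp r^2/(\varepsilon^2\log n)$. By then $u_t$ has blurred $\Phi$ over a length $r/\sqrt{\log n}$. We gain a second factor $\sqrt{\log n}$ by continuing the mean field analytically back to the time $t_0/\log n$, when no particle was near that distance.

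For a fixed time interval and unknown $V$, Della Maestra and Hoffmann (2022) and Yao *et al.* (2022) prove consistency of Fourier estimators of $\Phi$. Like the former, we eliminate $V$ through the time variation of the mean field. Belomestny *et al.* (2024) obtain nearly parametric rates for $\Phi*u_t$, and a logarithmic lower bound for $\Phi$ in a stationary model. Estimation from the invariant law is studied by Belomestny *et al.* (2023) and Amorino *et al.* (2024), and small noise with long time by Genon-Catalot and Larédo (2021b). For periodic interactions, Nickl *et al.* (2024) and Amorino *et al.* (2027) obtain rates by a short time argument, under lower bounds on the Fourier coefficients of an initial density. We use no lower bound on a Fourier transform. We know of no earlier matching bounds for $\Phi$ itself on $\mathbb R^d$ with fixed $T$, nor of a threshold in $(n,\varepsilon)$.

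Several of our tools come from other subjects. Complex time for nonlinear parabolic equations is classical (Foias and Temam, 1979), as is the use of propagation of smallness for observability (Lebeau and Robbiano, 1995; Apraiz *et al.*, 2014). Logarithmic oscillations are the known worst case for Laplace inversion (McWhirter and Pike, 1978). The contour argument for Theorem 5.1(ii) is modelled on Faber's construction (see Gaier, 1987).

Section 2 gives the assumptions and an explicit example. Section 3 studies the law of (1) in complex time. Section 4 establishes the minimax rates and Section 5 the exact horizon. Section 6 contains concluding remarks. All proofs are in the Appendix.

## 2. Framework and preliminary results

### 2.1. Preliminaries

We observe $(X^i_t)_{t\le T}$, $i=1,\dots,n$, and write $\mu^n_t=n^{-1}\sum_i\delta_{X^i_t}$. All results hold in each of two schemes.

* **(I)** The $X^i$ are independent solutions of (1).
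* **(P)** They solve $dX^i_t=V(X^i_t)dt-\Phi*\mu^n_t(X^i_t)dt+\varepsilon dW^i_t$, $X^i_0=0$, with independent $W^i$.

The law of the observations under $\theta=(V,\Phi)$ is $\mathbb P^n_\theta$.

Fix $s\ge1$ and $K\ge2$, and set $k=\lceil s\rceil-1$. Let $B_r$ be the closed ball of radius $r$ centred at $0$, and
$$\|f\|_r=\sup_{B_r}|f|,\qquad [f]_s=\sup_{x\ne y}\frac{|\nabla^kf(x)-\nabla^kf(y)|}{|x-y|^{s-k}}.$$
The Lipschitz constant is denoted by $[f]_1$. A field $f$ is *isotropic* if $f(Ox)=Of(x)$ for all orthogonal $O$. Equivalently, $f(x)=f_0(|x|)x/|x|$ and $f(0)=0$. For $d=1$ this means that $f$ is odd.

For $\operatorname{Re}t>0$, put $\varphi_t(y)=(2\pi t)^{-d/2}e^{-|y|^2/2t}$. Unless stated otherwise, constants depend only on $d,T,s,K$.

### 2.2. Assumptions

Let $\Theta_\varepsilon$ be the set of pairs $(V,\Phi)$ satisfying:

* **[H1]** $\Phi$ is isotropic, $[\Phi]_1\le K$ and $[\Phi]_s\le K$.
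* **[H2]** $[V]_1\le K$ and $1/K\le|V(0)|\le K$.
* **[H3]** If $\varepsilon<1/K$, then $V$ extends holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<1/K\}$ and is $K$-Lipschitz there.

Thus $\Theta_\varepsilon\subset\Theta_1$. At a fixed noise level one may take $K\ge1/\varepsilon$, and $V$ is then merely Lipschitz.

Both schemes are well posed. For (1), Gronwall's lemma gives bounded moments of all orders, $\mathbb E|X_t-\mathbb EX_t|^2\le C\varepsilon^2$ and $\mathbb E|X_t-X_{t'}|^2\le C|t-t'|$. The coupling of Sznitman (1991) then puts corresponding paths of (I) and (P) within $C\varepsilon/\sqrt n$ of each other in $L^2$. Together with Theorem 1 of Fournier and Guillin (2015), this yields, in both schemes,

$$\mathbb E|\Phi*(\mu^n_t-u_t)(X^1_t)|^2\le C\varepsilon^2/n,\qquad \mathbb E\,\mathcal W_1(\mu^n_t,u_t)\le Cn^{-1/(d+2)},\tag{2}$$

where $\mathcal W_1$ is the Wasserstein distance.

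**Remark 2.1.** By (2) and Girsanov's formula, the relative entropy of (P) with respect to (I) is bounded. By the entropy inequality, events whose probability tends to $0$ in (I) have the same property in (P).

### 2.3. An explicit example

Let $\theta_0=(V_0,\Phi_0)$ be given by

$$V_0(x)=v_0-\alpha x,\qquad \Phi_0(x)=\beta x,\qquad |\alpha|,|\beta|<K,\quad 1/K\le|v_0|\le K.\tag{3}$$

After a translation, this contains the example of Genon-Catalot and Larédo (2021a) with nonzero starting point. Here $u_t$ has density $\varphi_{\Sigma_t}(\cdot-m_t)$, where
$$m_t=v_0\int_0^te^{-\alpha t'}dt',\qquad \Sigma_t=\varepsilon^2\int_0^te^{-2(\alpha+\beta)t'}dt'.$$
If $v_0=0$, the law of (1) depends only on $\alpha+\beta$. The lower bound on $|V(0)|$ in [H2] therefore cannot be dropped.

## 3. Properties in complex time

Let $\theta\in\Theta_\varepsilon$. We centre the process as follows.

* If $\varepsilon<1/K$, let $m'_t=V(m_t)$, $m_0=0$, and put $v=0$.
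* If $\varepsilon\ge1/K$, let $m\equiv0$ and $v=V(0)/\varepsilon$.

In both cases $m$ is holomorphic in a fixed disc about $0$, on which $|m_t|<1/K$ and $|m'_t-m'_0|\le C|t|$. Let $\nu_t$ be the density of $Y_t=(X_t-m_t)/\varepsilon$. For $\operatorname{Re}t>0$, set
$$\gamma(t)=\frac{\operatorname{Re}t}{|t|},\qquad \mathcal N_t(\rho)=\int\Big(1+\frac{|y|}{|t|^{1/2}}\Big)^s|\rho(y)|\,dy .$$

**Proposition 3.1.** *There are constants $t_*\in(0,T]$, $q$ and $C$ such that $t\mapsto\nu_t$ extends holomorphically, with values in $L^1((1+|y|)^sdy)$, to*
$$\Omega=\{t:\ \operatorname{Re}t>0,\ |t|<t_*\gamma(t)^{2d+1}\}.$$
*On $\Omega$ one has $\nu_t=\varphi_t-t\,v\cdot\nabla\varphi_t+\rho_t$, with $\int\rho_t=0$ and*
$$\mathcal N_t(\rho_t)+|t|\,\mathcal N_t(\partial_t\rho_t)\le C|t|\,\gamma(t)^{-q}.$$

The domain $\Omega$ does not depend on $\varepsilon$, and it is tangent to the imaginary axis. The tangency is what makes the exponent linear in $\lambda$ in the next result.

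**Theorem 3.1.** *There are constants $c_0,C$ with the following property. Let $\theta\in\Theta_\varepsilon$, $0<r\le K$ and $\lambda\ge1$, and assume that $t_0:=r^2/(\varepsilon^2\lambda)\le c_0$. Then every isotropic Lipschitz $C^1$ field $f$ satisfies*

$$\|f\|_r\le[f]_s\Big(\frac r\lambda\Big)^s+r\,e^{C\lambda}\sup_{t_0\le t\le2t_0,\ |x-m_t|\le r}\big|\partial_t(f*u_t)(x)\big|.\tag{4}$$

On the set appearing in (4), the Gaussian cost of finding a particle is also $e^{O(\lambda)}$. This will allow the choice $\lambda\asymp\log n$. The condition $t_0\le c_0$ then produces the horizon.

## 4. Nonparametric inference from $n$ paths

### 4.1. A minimum contrast estimator

For a scalar function $g(t,x)$ and $\theta=(V,\Phi)$, define
$$S(g;\theta)=\frac1n\sum_{i=1}^n\int_0^Tg(t,X^i_t)\big(dX^i_t-V(X^i_t)dt+\Phi*\mu^n_t(X^i_t)dt\big).$$
Let $h=n^{-1/(3(d+1)(d+2))}$. Take an $h/4$-net $(z_j)$ of $[0,T]\times B_{3K}$ with $O(h^{-d-1})$ points, and put
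$$\chi_j(t,x)=\big(1-|(t,x)-z_j|/h\big)_+,\qquad U_n(\theta)=\max_j|S(\chi_j;\theta)|.$$
Let $\hat\theta=(\hat V,\hat\Phi)$ minimize $U_n$ over $\Theta_1$ up to $1/n$. It can be chosen measurably in a countable dense subset. It depends on neither $\varepsilon$ nor $r$, and it does not require solving (1).

**Proposition 4.1.** *There are constants $a\in(0,1)$, $c_1$, $C$ and $n_0$ such that, for $n\ge n_0$, $n^{-a}\le\varepsilon\le1$, $n^{-a}\le r\le K$ and $\theta\in\Theta_\varepsilon$,*
$$\mathbb E^n_\theta\|\hat\Phi-\Phi\|_r\le\begin{cases}C(r/\log n)^s&\text{if }r\le c_1\varepsilon\sqrt{\log n},\\ Cr^s&\text{otherwise.}\end{cases}$$

### 4.2. Lower bounds

*Example (3) (continued).* The information carried by a perturbation $f$ of $\Phi_0$ is governed by
$$Q(f,\sigma)=\int|f*\varphi_\sigma|^2\varphi_\sigma,\qquad\sigma>0.$$

**Lemma 4.1.** *Let $f$ be isotropic with $[f]_1\le K$, and let $\theta_f=(V_0,\Phi_0+f)$. Then*
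$$\mathrm{KL}(\mathbb P^n_{\theta_0},\mathbb P^n_{\theta_f})\le\frac C{\varepsilon^2}\int_0^T\Big(nQ(f,\Sigma_t)+\int|f|^2\varphi_{2\Sigma_t}\Big)dt.$$
*The second term contributes at most $C[f]_1^2$.*

**Proposition 4.2.** *There are constants $c,C_1$ such that, for $n\ge2$, $0<|z|=r\le K$ and every estimator $Z$,*
$$\sup_{\theta\in\Theta_\varepsilon}\mathbb E^n_\theta|Z-\Phi(z)|\ge\begin{cases}c(r/\log n)^s&\text{if }\varepsilon\ge1/n,\\ cr^s&\text{if }r\ge C_1\varepsilon\sqrt{\log n}.\end{cases}$$

### 4.3. Minimax rates

The two propositions together give the first main result.

**Theorem 4.1.** *For $n\ge n_0$, uniformly in $n^{-a}\le\varepsilon\le1$ and $n^{-a}\le r\le K$,*
$$\inf_{\tilde\Phi}\sup_{\theta\in\Theta_\varepsilon}\mathbb E^n_\theta\|\tilde\Phi-\Phi\|_r\ \asymp\ \begin{cases}(r/\log n)^s&\text{if }r\le c_1\varepsilon\sqrt{\log n},\\ r^s&\text{if }r\ge C_1\varepsilon\sqrt{\log n}.\end{cases}$$
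*The same holds for the estimation of $\Phi(z)$ at a point with $|z|=r$. The estimator $\hat\Phi$ attains all these rates.*

For fixed $z\neq0$ in $B_K$, the value $\Phi(z)$ can thus be estimated uniformly consistently if $\varepsilon^2\log n\ge|z|^2/c_1^2$. By Proposition 4.2, this is impossible if $\varepsilon^2\log n\le|z|^2/C_1^2$. In particular it is impossible when $\varepsilon\to0$ and $n$ is at most polynomial in $1/\varepsilon$.

## 5. The exact horizon in the explicit example

Consider the convex subsets of $\mathbb C$
$$\mathcal K=\bigcup_{0\le y\le1}\{\sigma:|\sigma-2y|\le y\},\qquad \mathcal K^*=\{1/\sigma:\sigma\in\mathcal K\setminus\{0\}\}=\bigcup_{y\ge1}\{\tau:|\tau-2y/3|\le y/3\}.$$
Let $\omega(\tau)$ be the probability that planar Brownian motion started at $\tau$ hits $\mathcal K^*$ before the imaginary axis. Define
$$\kappa=\lim_{\tau\downarrow0}\omega(\tau)/\tau .$$

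**Lemma 5.1.** *With $\operatorname{cap}$ denoting logarithmic capacity,*
$$\kappa=\frac4\pi\operatorname{cap}\big(\mathcal K\cup(-\mathcal K)\big),\qquad 2.63<\frac{2\sqrt3}{\log(2+\sqrt3)}\le\kappa<3 .$$

**Theorem 5.1.** *Let $\theta_0$ be given by (3). Let $n\to\infty$ and $\varepsilon\to0$ with $\Sigma_T\log n\to\ell\in(0,\infty)$, and put $r_*=\sqrt{\kappa\ell}$.*

*(i) For every $\eta>0$ there are tests such that*
$$\mathbb P^n_{\theta_0}(\text{reject})+\sup\big\{\mathbb P^n_\theta(\text{accept}):\ \theta\in\Theta_\varepsilon,\ \|\Phi-\Phi_0\|_{r_*}\ge\eta\big\}\to0 .$$

*(ii) There are $\theta_n=(V_0,\Phi_n)\in\Theta_\varepsilon$ such that $\|\mathbb P^n_{\theta_n}-\mathbb P^n_{\theta_0}\|_{TV}\to0$, while $\Phi_n(x)$ converges to a limit different from $\Phi_0(x)$ at every point with $|x|>r_*$.*

The alternatives in (i) have an arbitrary $V$, whereas in (ii) $V$ is known. Knowledge of $V$ therefore does not move the horizon.

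By the usual estimate for Gaussian maxima, $\max_i\sup_t|X^i_t-m_t|$ tends to $\sqrt{2\ell}$. The horizon lies between $1.14$ and $1.23$ times this radius. It is beyond the farthest particle, but well short of the largest distance between two particles.

## 6. Concluding remarks

Small noise limits the range over which the interaction can be measured. Within that range, the order of the resolution, $r/\log n$, does not depend on the noise. The rates are the same for independent paths and interacting particles, and for known and unknown $V$.

The exact threshold is proved only around the linear models. For the whole class, Theorem 4.1 locates the horizon up to a constant factor. We have not treated forces of superlinear growth or discrete observations, and we do not know whether [H3] is needed when $\varepsilon\to0$.

## 7. Appendix

We use the two-constants theorem (Ransford, 1995). If a holomorphic function is bounded by $M\ge1$ in a domain, and by $\eta\le1$ on a part of the boundary, then its modulus at $z$ is at most $M\eta^{\omega_z}$. Here $\omega_z$ is the harmonic measure of that part, seen from $z$.

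### 7.1. Proofs of Section 3

**Proof of Proposition 3.1.** Put $\Phi_\varepsilon(y)=\Phi(\varepsilon y)/\varepsilon$ and $b_0(t,y)=(V(m_t+\varepsilon y)-m'_t)/\varepsilon$. The process $Y$ has unit noise and drift $b_0-\Phi_\varepsilon*\nu_t$. The function $b_0$ is holomorphic in $t$, and
$$|b_0(t,y)-v|\le K|y|,\qquad|v|\le K^2,\qquad|\Phi_\varepsilon(y)|\le K|y|.$$

*The linear equation.* Write $\gamma=\gamma(t)$. Let $b(t,y)$ be holomorphic in $t\in\Omega$, real and Lipschitz in $y$ for real $t$, and such that

$$|b(t,y)|\le A\gamma^{-d/2}(1+|y|).\tag{5}$$

Integrating along the segment $[0,t]$, on which $\gamma$ is constant, define
$$\nu^{(0)}_t=\varphi_t,\qquad\nu^{(j+1)}_t=-\int_0^t\nabla\varphi_{t-t'}*\big(b(t',\cdot)\nu^{(j)}_{t'}\big)dt',$$
with a scalar product inside the convolution. We have
$$|\varphi_t|\le C\gamma^{-d/2}\varphi_{2|t|/\gamma},\qquad|\nabla\varphi_t|\le C\gamma^{-(d+1)/2}|t|^{-1/2}\varphi_{2|t|/\gamma}.$$
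Let $Z$ be a Brownian motion with covariance $2I/\gamma$ per unit time, and let $Z^*=\sup_{[0,|t|]}|Z|$. Insert these bounds and integrate over the simplex of times. For any weight $w\ge0$, this gives
$$\int w|\nu^{(j)}_t|\le C\gamma^{-d/2}\frac{(CA|t|^{1/2}\gamma^{-d-1/2})^j}{\Gamma(1+j/2)}\,\mathbb E\big[(1+Z^*)^jw(Z_{|t|})\big].$$
If $t_*\le1$, then $|t|/\gamma\le1$, so $\|(1+Z^*)^j\|_{L^2}\le C^j\Gamma(1+j/2)$. By the Cauchy–Schwarz inequality,

$$\int\Big(1+\frac{|y|}{|t|^{1/2}}\Big)^p|\nu^{(j)}_t|\le C_p\gamma^{-(d+p)/2}\big(CA|t|^{1/2}\gamma^{-d-1/2}\big)^j,\qquad p\ge0.\tag{6}$$

Choose $t_*$ with $CAt_*^{1/2}\le1/2$. Then $\nu^b_t=\sum_j\nu^{(j)}_t$ converges on $\Omega$. Each term is holomorphic, as is seen by rescaling $[0,t]$ to $[0,1]$, and so is the sum.

For real $t$, Itô's formula shows that the law of the diffusion with drift $b$ solves the Duhamel equation which we have just iterated. That law has Gaussian moments, so the remainder after $j$ iterations obeys (6) with $p=0$. Hence $\nu^b_t$ is its density.

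*The nonlinear equation.* By (6) with $p=0$ and $p=1$, the new drift $\tilde b=b_0-\Phi_\varepsilon*\nu^b_t$ satisfies

$$|\tilde b(t,y)-v|\le C'\gamma^{-d/2}\big(|y|+(|t|/\gamma)^{1/2}\big),\tag{7}$$

with $C'$ independent of $A$. Take $A=C'+K^2$. Then $b\mapsto\tilde b$ preserves (5).

For real $t$, the iterates of this map are the usual Picard iterates, which converge to the drift of $Y$. By Vitali's theorem they converge on $\Omega$ for each $y$. So the drift $b$ of $Y$ has a holomorphic extension satisfying (5) and (7), and $\nu^b_t$ extends $\nu_t$.

*The expansion.* The constant drift $v$ contributes $-t\,v\cdot\nabla\varphi_t$ to $\nu^{(1)}_t$. Thus
$$\rho_t=-\int_0^t\nabla\varphi_{t-t'}*\big((b-v)\varphi_{t'}\big)dt'+\sum_{j\ge2}\nu^{(j)}_t .$$
This has integral zero, and (6) and (7) give $\mathcal N_t(\rho_t)\le C|t|\gamma^{-q}$ for some $q$.

Finally, reduce $t_*$ by a constant factor. The disc with centre $t$ and radius $|t|\gamma/4$ then lies in the former domain. On this disc, the modulus and $\gamma$ vary by bounded factors. Cauchy's estimate gives the bound on $\partial_t\rho_t$, with $q+1$ in place of $q$. □

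The proof of Theorem 3.1 relies on two lemmas.

**Lemma 7.1.** *Let $0<\delta\le r$ and $M=\|f\|_r+[f]_s\delta^s$. For $x\in B_r$ and $z\in\mathbb R^d$,*
$$|\nabla f(x+z)|\le\frac{CM}\delta\Big(1+\frac{|z|}\delta\Big)^{s-1},\qquad|f(x+z)-f(x)|\le CM\frac{|z|}\delta\Big(1+\frac{|z|}\delta\Big)^{s-1}.$$

**Proof.** The case $s=1$ is immediate. Otherwise, the Taylor polynomial of degree $k$ at $x$ is bounded by $CM$ on $B_r\cap(x+B_\delta)$. This set contains a ball of radius $\delta/2$. Equivalence of norms on polynomials gives $|\nabla^jf(x)|\le CM\delta^{-j}$ for $j\le k$. Taylor's formula concludes. □

**Lemma 7.2.** *There is $c>0$ with the following property. Let $0<t\le t_0\le c$. If $H$ is holomorphic in $\Omega$, with $|H|\le\gamma^{-q}$ on $\Omega$ and $|H|\le\eta\le1$ on $[t_0,2t_0]$, then*
$$|H(t)|\le2^q\eta^{ct/t_0}.$$

**Proof.** Put $p=2d+1$ and $J(w)=w/(1+w^{1/p})$. This is an increasing bijection of $(0,\infty)$. Let $I=J^{-1}([1,3/2])$ and $\mathcal D=\{\operatorname{Re}w>0,\ |w|<2\max I\}$. On $\mathcal D$ we have $|J(w)|\asymp|w|$ and
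$$\operatorname{Re}\frac1{J(w)}\ge\operatorname{Re}w^{1/p-1}\ge|w|^{1/p-1}\sin\frac\pi{2p}.$$
Since $\gamma(J)=|J|\operatorname{Re}(1/J)$, it follows that $|J|\le C\gamma(J)^p$.

Set $\zeta(w)=t/2+t_0J(w)$. If $t_0|J|\ge t/2$, then $|\zeta|\le2t_0|J|$ and $\gamma(\zeta)\ge\gamma(J)$. Otherwise $|\zeta|\le t_0$ and $\gamma(\zeta)\ge1/2$. In both cases $|\zeta|\le Ct_0\gamma(\zeta)^p$, so $\zeta(\mathcal D)\subset\Omega$ for small $t_0$.

Because $\operatorname{Re}\zeta\ge t/2$, the function $H(\zeta)(t/\zeta)^q$ is bounded by $2^q$ on $\mathcal D$. It is bounded by $\eta$ on $I$. It equals $H(t)$ at the real point $w_0<\min I$ defined by $J(w_0)=t/(2t_0)$, and $w_0\ge t/(2t_0)$.

By Hopf's lemma at the origin, the harmonic measure of $I$ in the fixed domain $\mathcal D\setminus I$ is at least $cw_0$ at $w_0$. The two-constants theorem concludes. □

**Proof of Theorem 3.1.** Put
$$\delta=r/\lambda,\qquad M=\|f\|_r+[f]_s\delta^s,\qquad t_1=\delta^2/\varepsilon^2=t_0/\lambda .$$
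We may assume $0<M<\infty$. Let $G^*$ be the supremum in (4), and write $f\star\nu(x)=\int f(x-\varepsilon y)\nu(y)dy$. We enlarge $q$ when necessary.

*Step 1: a holomorphic function close to $f$.* The derivative $\partial_t(f*u_t)$, evaluated at $m_t+x$, is
$$G_t(x)=f\star\partial_t\nu_t(x)-(\nabla f\,m'_t)\star\nu_t(x).$$
This expression is holomorphic in $t\in\Omega$. Proposition 3.1 and an integration by parts give
$$G_t=f\star\partial_t\varphi_t-(\nabla f\,V(0))\star\pi_t+R_t,\qquad R_t=f\star\partial_t\rho_t-\big(\nabla f\,(m'_t-m'_0)\big)\star\nu_t .$$
Here $\pi_t=\nu_t$ if $\varepsilon<1/K$, and $\pi_t=\varphi_t+t\partial_t\varphi_t$ otherwise. In both cases $\int\pi_t=1$ and $\mathcal N_t(\pi_t)\le C\gamma^{-q}$.

Let $\mathbf e=V(0)/|V(0)|$, fix $0<z\le r$, and define
$$F(t)=-\frac1{2|V(0)|}\int_{-z}^zG_t(y\mathbf e)\,dy .$$
The field $f\star\partial_t\varphi_t$ is odd, so it contributes nothing. Therefore
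$$F(t)=\frac{f\star\pi_t(z\mathbf e)-f\star\pi_t(-z\mathbf e)}2-\frac1{2|V(0)|}\int_{-z}^zR_t(y\mathbf e)\,dy .$$

Put $\xi=(|t|/t_1)^{1/2}=\varepsilon|t|^{1/2}/\delta$. Since $\int\pi_t=1$ and $\int\partial_t\rho_t=0$, Lemma 7.1 gives, on $B_r$,
$$|f\star\pi_t-f|+|f\star\partial_t\rho_t|\le CM\xi(1+\xi)^{s-1}\gamma^{-q}.$$
The second term of $R_t$ is at most $CM(|t|/\delta)(1+\xi)^{s-1}\gamma^{-q}$, and $r|t|/\delta=t_0\xi^2\le\xi^2$. Since $f$ is odd, $r\le K$ and $|V(0)|\ge1/K$, we obtain

$$|F(t)-f(z\mathbf e)|\le CM\xi(1+\xi)^s\gamma^{-q},\qquad t\in\Omega.\tag{8}$$

*Step 2: absorption.* Choose a constant $\xi_0\le1$ such that the right side of (8) is at most $M/4$ at the real time $t=\xi_0^2t_1$. By (8), for a suitable constant $C$, the function
$$H(t)=\frac{\mathbf e\cdot F(t)}{CM(1+t/t_1)^{(s+1)/2}}$$
satisfies $|H|\le\gamma^{-q}$ on $\Omega$ and $|H|\le rG^*/M$ on $[t_0,2t_0]$.

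Suppose that $rG^*\le e^{-L\lambda}M$, where $L$ is a constant to be chosen. Since $t_1/t_0=1/\lambda$, Lemma 7.2 gives
$$|\mathbf e\cdot F(\xi_0^2t_1)|\le CMe^{-cL\xi_0^2}\le M/4$$
for $L$ large enough. The vector $f(z\mathbf e)$ is parallel to $\mathbf e$, so $|f(z\mathbf e)|\le M/2$ for all $z\le r$. By isotropy $\|f\|_r\le M/2$, which means $\|f\|_r\le[f]_s\delta^s$.

In the opposite case, $\|f\|_r\le M\le re^{L\lambda}G^*$. Inequality (4) holds in both cases. □

### 7.2. Proofs of Section 4

**Proof of Proposition 4.1.** Put
$$f=\hat\Phi-\Phi,\qquad D(t,x)=(\hat V-V)(x)-f*u_t(x).$$
On $[0,T]\times B_{4K}$, the field $D$ is bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$, with deterministic constants.

Let $\lambda=c_2\log n$ and $\varrho=h^{1/14}$, where the small constant $c_2$ is fixed in Step 3. Let $c_1=(c_0c_2)^{1/2}$. Assume first that $r\le c_1\varepsilon\sqrt{\log n}$, so that $t_0=r^2/(\varepsilon^2\lambda)\le c_0$. Since $t_0\ge r^2/\lambda$, we can take $a$ so small that, for large $n$,

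$$\varrho^{1/2}\le\min\{r,\ t_0,\ (r/\lambda)^s\}.\tag{9}$$

*Step 1: local averages of $D$.* Itô's isometry and (2) give $\mathbb EU_n(\theta)\le Ch^{-d-1}n^{-1/2}$. Moreover,
$$S(\chi_j;\theta)-S(\chi_j;\hat\theta)=\int_0^T\!\!\int\chi_j\,(\hat V-V-f*\mu^n_t)\,d\mu^n_t\,dt .$$
The left side is at most $2U_n(\theta)+1/n$ in norm. Replacing both empirical measures by $u_t$ costs at most $Ch^{-1}\int_0^T\mathcal W_1(\mu^n_t,u_t)dt$. Hence

$$\mathbb E\max_j\Big|\iint\chi_jD\,du_t\,dt\Big|\le Ch^{-d-1}n^{-1/(d+2)}=Ch^{2d+2}.\tag{10}$$

*Step 2: a uniform bound on $D$.* For real times the drift $b$ of $Y$ satisfies $|b|\le A(1+|y|)$. After decreasing $c_0$, the quantity $\mathbb E\exp\big(3\int_0^{4c_0}|b(t,W_t)|^2dt\big)$ is bounded. Girsanov's formula and the Cauchy–Schwarz inequality then give
$$\mathbb P(Y_t\in E)\ge c\,\mathbb P(W_t\in E)^2$$
for all Borel sets $E$ and all $t\le4c_0$. For $t_0/4\le t\le4t_0$ and $|x-m_t|\le3r$, it follows that
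$$u_t(x+B_{h/4})\ge ch^{2d}e^{-Cr^2/(\varepsilon^2t_0)}=ch^{2d}e^{-C\lambda}.$$

Let $\mathcal T=\{(t,x):t_0\le t\le3t_0,\ |x-m_t|\le2r\}$. If $z_j$ is within $h/4$ of a point of $\mathcal T$, we deduce that $\iint\chi_j\,du_t\,dt\ge ch^{2d+1}e^{-C\lambda}$. The oscillation of $D$ on the support of $\chi_j$ is at most $C\sqrt h$. With (10), this yields

$$\mathbb E\sup_{\mathcal T}|D|\le Ce^{C\lambda}\sqrt h=Ce^{C\lambda}\varrho^7.\tag{11}$$

*Step 3: elimination of $V$.* Let $f_\varrho$ be the convolution of $f$ with a smooth radial probability density rescaled to $B_\varrho$. It is isotropic, and
$$|f_\varrho-f|\le2K\varrho,\qquad[f_\varrho]_s\le2K,\qquad|\nabla^jf_\varrho|\le C\varrho^{1-j}\quad(j=1,2,3).$$
By Itô's formula,
$$\partial_t(f_\varrho*u_t)(x)=\int\Big(\frac{\varepsilon^2}2\Delta f_\varrho(x-y)-\nabla f_\varrho(x-y)(V-\Phi*u_t)(y)\Big)u_t(dy).$$
This is $\frac12$-Hölder in $t$, with constant $C\varrho^{-2}$. It therefore differs by at most $C\varrho$ from the forward difference quotient with step $\varrho^6$.

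The time increments of $f*u_t$ are those of $-D$, because $\hat V-V$ does not depend on time. By (9), the supremum in (4) for $f_\varrho$ is thus at most $C\varrho+2\varrho^{-6}\sup_{\mathcal T}|D|$. Theorem 3.1 and (11) give
$$\mathbb E\|f\|_r\le2K(r/\lambda)^s+Ce^{C\lambda}\varrho,$$
where $C$ does not depend on $c_2$. Fix $c_2$ so that $e^{C\lambda}\le\varrho^{-1/2}$. The first bound now follows from (9).

*Step 4: larger radii.* Let $r>r_1:=c_1\varepsilon\sqrt{\log n}$. For large $n$ we have $r_1\ge n^{-a}$, so the first bound applies at $r_1$. Lemma 7.1 on $B_{r_1}$, with $\delta=r_1$, gives $\|f\|_r\le C(\|f\|_{r_1}+r_1^s)(r/r_1)^s$. The second bound follows. □

**Proof of Lemma 4.1.** In scheme (I), let $X^0,X^f$ be the two solutions driven by the same Brownian motion, with laws $u^0_t,u^f_t$. Their drifts differ by
$$f*u^0_t+(\Phi_0+f)*(u^f_t-u^0_t).$$
We have $\mathbb E|f*u^0_t(X^0_t)|^2=Q(f,\Sigma_t)$. Gronwall's lemma gives
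$$\mathcal W_1(u^f_t,u^0_t)\le\mathbb E|X^f_t-X^0_t|\le C\int_0^TQ(f,\Sigma_{t'})^{1/2}dt'.$$
Girsanov's formula yields the bound.

In scheme (P), the divergence is $\frac n{2\varepsilon^2}\int_0^T\mathbb E^n_{\theta_0}|f*\mu^n_t(X^1_t)|^2dt$. Under $\theta_0$ we have $X^i-X^j=Z^i-Z^j$, where the $Z^i$ are the independent solutions of $dZ^i=-(\alpha+\beta)Z^idt+\varepsilon dW^i$, $Z^i_0=0$. Expanding the square gives
$$\mathbb E|f*\mu^n_t(X^1_t)|^2\le Q(f,\Sigma_t)+\frac1n\int|f|^2\varphi_{2\Sigma_t}.$$
The last assertion follows from $|f(x)|\le[f]_1|x|$. □

**Proof of Proposition 4.2.** Take $\alpha=\beta=|v_0|=1$ in (3). By the two-point method (Tsybakov, 2009, Theorem 2.2), it suffices to find an isotropic $f$ with $[f]_1,[f]_s\le1$, bounded divergence, and $|f(z)|$ of the stated order.

*First bound.* Let $\lambda=2\log n$ and
$$g(x)=x\,|x|^{2k+2+2i\lambda}e^{-|x|^2},\qquad f(x)=c\,(r/\lambda)^s\operatorname{Re}g(x/r).$$
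We have $|\nabla^jg|\le C\lambda^j$ for $j\le k+1$. Hence $[f]_1,[f]_s\le1$ for small $c$, and $|f(z)|=ce^{-1}(r/\lambda)^s$.

Extend $\varphi_\sigma$ to an entire function on $\mathbb C^d$. For $\zeta>0$, a change of variables gives
$$g*\varphi_\sigma(x)=\zeta^{d+2k+3+2i\lambda}\int y\,|y|^{2k+2+2i\lambda}e^{-\zeta^2|y|^2}\varphi_\sigma(x-\zeta y)\,dy .$$
The right side is holomorphic for $|\arg\zeta|<\pi/4$, so we may take $\zeta=e^{i\pi/8}$. Then $|\zeta^{2i\lambda}|=e^{-\pi\lambda/4}$ and
$$\int|\varphi_\sigma(x-\zeta y)|\,dy=2^{d/4}\exp\frac{(\sqrt2-1)|x|^2}{4\sigma}.$$
Since $\sqrt2-1<1$, we obtain $Q(g,\sigma)\le Ce^{-\pi\lambda/2}=Cn^{-\pi}$ for every $\sigma>0$. By scaling, the same bound holds for $f$. For $\varepsilon\ge1/n$, Lemma 4.1 bounds the divergence by $C(n^{3-\pi}+1)$.

*Second bound.* Let $\psi$ be smooth and isotropic, supported in $\{1/2\le|x|\le2\}$ and nonzero on the unit sphere. Put $f(x)=cr^s\psi(x/r)$ with $c$ small. By Jensen's inequality,
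$$Q(f,\Sigma_t)\le\int|f|^2\varphi_{2\Sigma_t}\le Cr^2e^{-c'r^2/\varepsilon^2}.$$
The divergence is at most $Cn(r/\varepsilon)^2e^{-c'r^2/\varepsilon^2}$. This is bounded when $r\ge C_1\varepsilon\sqrt{\log n}$ with $C_1$ large. □

### 7.3. Proofs of Section 5

**Proof of Lemma 5.1.** Map the exterior of $\mathcal K\cup(-\mathcal K)$ conformally onto the exterior of a segment $[-iL,iL]$, by a map asymptotic to the identity at infinity. The capacity is $L/2$. By symmetry, $\{\operatorname{Re}\sigma>0\}\setminus\mathcal K$ is sent onto the right half-plane, and $\partial\mathcal K$ onto the segment. Hence $\omega(1/\sigma)\sim2L/(\pi\sigma)$ as $\sigma\to+\infty$. This proves the formula for $\kappa$.

Since $\mathcal K^*\subset\{\operatorname{Re}\tau\ge1/3\}$, the maximum principle gives

$$0\le\omega(\tau)\le3\operatorname{Re}\tau.\tag{12}$$

Hopf's lemma then gives $\kappa<3$. Comparison with the harmonic measure of the disc $\{|\tau-2y/3|\le y/3\}$ gives

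$$\omega(\tau)\ge\frac1{\log(2+\sqrt3)}\log\Big|\frac{\sqrt3\,\tau+y}{\sqrt3\,\tau-y}\Big|,\qquad y\ge1,\quad\operatorname{Re}\tau>0,\quad\tau\notin\mathcal K^*.\tag{13}$$

Taking $y=1$ and $\tau\downarrow0$ yields the lower bound. □

For an isotropic Lipschitz field, write $f(x)=p_f(|x|^2/2)\,x/|x|^d$ and set
$$\Psi_f(\sigma)=\operatorname{div}(f*\varphi_\sigma)(0),\qquad L_f(\tau)=\int_0^\infty p_f(y)e^{-\tau y}dy .$$
Both functions are holomorphic in the right half-plane. By isotropy, and by an integration by parts in polar coordinates,

$$\nabla(f*\varphi_\sigma)(0)=\frac{\Psi_f(\sigma)}dI,\qquad\Psi_f(1/\tau)=c_d\,\tau^{1+d/2}L_f(\tau),\quad c_d>0.\tag{14}$$

The next lemma shows where the discs of $\mathcal K$ come from.

**Lemma 7.3.** *For $t>0$, $\ Q(f,t)\le t\sup_{|\sigma-2t|\le t}|\Psi_f(\sigma)|^2$.*

**Proof.** The Hermite expansion, with Hilbert–Schmidt norms, reads
$$Q(f,t)=\sum_{i\ge0}\frac{t^i}{i!}|\nabla^i(f*\varphi_{2t})(0)|^2 .$$
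Only odd $i$ contribute. The field $f*\varphi_{2t}$ is the gradient of a power series $P$ in $|x|^2$. We have
$$\big|\nabla^{2j}|x|^{2j}\big|^2=(2j)!\,\Delta^j|x|^{2j},\qquad\Delta^j|x|^{2j}=\prod_{i=1}^j2i(2i+d-2)\ge(2j)! .$$
With the heat equation, this gives
$$|\nabla^{2j+1}(f*\varphi_{2t})(0)|\le|\Delta^{j+1}P(0)|=2^j|\Psi_f^{(j)}(2t)| .$$
Since $4^j(j!)^2\le(2j+1)!$, we obtain $Q(f,t)\le t\sum_j|t^j\Psi_f^{(j)}(2t)/j!|^2$. Parseval's identity concludes. □

From now on $\Sigma=\Sigma_T$, and constants may also depend on $\theta_0$, $\ell$ and $\eta$.

**Proof of Theorem 5.1(i).** Put $\varpi_n=\exp\sqrt{\log n}$, so that $\varpi_n=n^{o(1)}$ and $\varepsilon^{-2}=o(\varpi_n)$. Let $d\sigma$ denote area measure.

*Step 1: a deterministic separation.* We claim that there is a compact set $E$ in the interior of $\mathcal K$ such that, for large $n$, every isotropic $f$ with $[f]_1\le2K$ and $\|f\|_{r_*}\ge\eta$ satisfies

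$$\int_E|\Psi_f(\Sigma\sigma)|\,d\sigma\ge\varpi_n^2/\sqrt n.\tag{15}$$

Choose $0<r<r_*$ with $4K(r_*-r)\le\eta$. Let a compact convex set $E_1$ increase to the interior of $\mathcal K^*$. Its harmonic measure $\omega_1$ in the right half-plane increases to $\omega$, because a Brownian path that hits $\mathcal K^*$ enters its interior at once. By reflection, the slope $\kappa_1$ of $\omega_1$ at $0$ tends to $\kappa$. Fix $E_1$ with $\kappa_1\ell>r^2$, and take $E$ whose interior contains $\{1/\tau:\tau\in E_1\}$.

Suppose that (15) fails for fields $f_n$ along a subsequence. We may assume that $f_n\to f$ locally uniformly, and then $\|f\|_r\ge\eta/2$.

The functions $\tau\mapsto L_{f_n}(1+\tau/\Sigma)$ are uniformly bounded in the right half-plane. By (14) and the mean value inequality at $\sigma=1/(\tau+\Sigma)$, they are at most $n^{-1/2+o(1)}$ on $E_1$. For fixed $\tau$ with $\operatorname{Re}\tau>0$, the two-constants theorem gives
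$$|L_{f_n}(1+\tau)|\le C\exp\big(-(\tfrac12-o(1))\,\omega_1(\Sigma\tau)\log n\big).$$
Now $\omega_1(\Sigma\tau)\sim\kappa_1\Sigma\operatorname{Re}\tau$. In the limit,
$$|L_f(1+\tau)|\le Ce^{-\kappa_1\ell\operatorname{Re}\tau/2}.$$
By the Paley–Wiener theorem, $p_f=0$ on $[0,\kappa_1\ell/2]$. So $f=0$ on $B_r$, a contradiction.

*Step 2: test functions.* Let $u_t=\varphi_{\Sigma_t}(\cdot-m_t)$ be the density under $\theta_0$. By compactness, there are $\vartheta<1$ and finitely many closed intervals in $(0,T)$ such that each $\sigma\in E$ satisfies $|\Sigma\sigma-2\Sigma_t|\le\vartheta\Sigma_t$ throughout one of them. Fix a smooth probability density on each interval, and let $\chi_\sigma$ be that of the first suitable one. Define
$$g_\sigma(t,x)=\frac{\partial_t\big[\chi_\sigma(t)\,\varphi_{\Sigma\sigma-\Sigma_t}(x-m_t)\big]}{u_t(x)} .$$
On the support of $\chi_\sigma$ we have $\operatorname{Re}(\Sigma\sigma-\Sigma_t)^{-1}\ge((1+\vartheta)\Sigma_t)^{-1}$. Since $1+\vartheta<2$, Gaussian integration gives

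$$\iint|g_\sigma|^2u_t\,dx\,dt\le C\varepsilon^{-2}.\tag{16}$$

For $\theta=(V,\Phi_0+f)$, put $D=V-V_0-f*u_t$. An integration by parts in time removes $V-V_0$. Next,
$$\partial_t(f*u_t)=\tfrac12\Sigma'_t\,\Delta(f*u_t)-\nabla(f*u_t)\,m'_t,$$
and $\Delta(f*\varphi_{\Sigma\sigma})(0)=0$ because $f$ is odd. Using (14), we find

$$\iint g_\sigma D\,u_t\,dx\,dt=-\frac{\Psi_f(\Sigma\sigma)}d\,v_0\int\chi_\sigma(t)e^{-\alpha t}dt.\tag{17}$$

*Step 3: the test and its power.* Set
$$A_n=\int_E\int_0^T\!\!\int|g_\sigma|^2d\mu^n_t\,dt\,d\sigma,\qquad\Lambda_n(\theta)=\int_E|S(g_\sigma;\theta)|\,d\sigma .$$
Reject if $A_n>\varpi_n$, or if the infimum of $\Lambda_n$ over the alternative is at most $\varpi_n/\sqrt n$.

Under any $\theta\in\Theta_\varepsilon$, the statistic $S(g_\sigma;\theta)$ is a stochastic integral plus, in scheme (I), a term involving $\Phi*\mu^n_t$ minus the true mean field. Stop the stochastic integral when the time integral defining $A_n$ reaches $\varpi_n$. Bound the other term by the Cauchy–Schwarz inequality and (2). This gives $\mathbb E^n_\theta[\Lambda_n(\theta);A_n\le\varpi_n]\le C\sqrt{\varpi_n/n}$. Hence

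$$\sup_{\theta\in\Theta_\varepsilon}\mathbb P^n_\theta\big(A_n\le\varpi_n,\ \Lambda_n(\theta)>\varpi_n/\sqrt n\big)\to0.\tag{18}$$

The power therefore tends to one uniformly.

*Step 4: the level.* By Remark 2.1 it is enough to work in scheme (I). By (16) and (18), with probability tending to one under $\theta_0$, we have $A_n\le\varpi_n$ and $\Lambda_n(\theta_0)\le\varpi_n/\sqrt n$. We show that, also with probability tending to one,

$$\sup_{\theta\in\Theta_\varepsilon}\int_E\Big|S(g_\sigma;\theta_0)-S(g_\sigma;\theta)-\iint g_\sigma D\,u_t\,dx\,dt\Big|\,d\sigma\le\varpi_n/\sqrt n.\tag{19}$$

The expression inside the modulus is the integral of
$$g_\sigma(t,x)\big[(V-V_0)(x)-f(x-x')\big]$$
against $(\mu^n_t\otimes\mu^n_t-u_t\otimes u_t)\,dt$. Since $\varepsilon^2\log n$ is bounded, there is a constant $R$ with $\mathbb P(\sup_t|X_t|>R)\le n^{-4}$. With probability tending to one, no path leaves $B_R$. By (16), restricting $u_t\otimes u_t$ to $B_R\times B_R$ costs $O(\varepsilon^{-1}n^{-1})$.

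On $B_R\times B_R$ the bracket can be written $\int a_\theta(y)\psi_y(x,x')\Pi(dy)$, with $|a_\theta|\le C$. Here the finite measure $\Pi$ and the fields $|\psi_y|\le1$ do not depend on $\theta$ or $n$. For $f$, use
$$f(z)=\int_0^{2R}f_0'(y)\,\mathbf 1_{\{|z|>y\}}\frac z{|z|}\,dy .$$
For $V-V_0$, use its Taylor series on finitely many small cubes, whose terms decay geometrically by [H3].

For fixed $y,t,\sigma$, the elementary variance bound for a $V$-statistic of order two gives
$$\mathbb E\Big|\int_{B_R\times B_R}g_\sigma\psi_y\,d(\mu^n_t\otimes\mu^n_t-u_t\otimes u_t)\Big|\le Cn^{-1/2}\|g_\sigma(t,\cdot)\|_{L^2(u_t)} .$$
Integrate in $y,t,\sigma$, and apply (16) and Markov's inequality. This proves (19).

On these events, (15), (17) and (19) give $\Lambda_n(\theta)\ge(c\varpi_n^2-2\varpi_n)/\sqrt n$ throughout the alternative. For large $n$ the test therefore accepts. □

**Proof of Theorem 5.1(ii).** The domain $\{\operatorname{Re}\tau>0\}\setminus\mathcal K^*$ is simply connected. Let $w$ be holomorphic there, real on $(0,1/3)$, with $\operatorname{Re}w=\omega$. Extend it by reflection across the imaginary axis. Then $w(0)=0$, $w'(0)=\kappa$, and $|\operatorname{Re}w(\tau)|\le3|\operatorname{Re}\tau|$ by (12).

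*Step 1: a profile that appears only beyond $r_*$.* Put $N=\frac12\log n+\sqrt{\log n}$, so that $N\Sigma\to\ell/2$. Define
$$F_n(\zeta)=\frac{e^{-Nw(\Sigma\zeta)}}{(1+\zeta)^2},\qquad p_n(y)=\frac1{2\pi i}\int_{i\mathbb R}e^{y\zeta}F_n(\zeta)\,d\zeta,\quad y\ge0 .$$
The function $p_n$ is real by symmetry. Moving the contour to $\operatorname{Re}\zeta=-1/2$ gives $|p_n(y)|\le Ce^{-y/2}$.

On the imaginary axis, $|F_n(\zeta)|=|1+\zeta|^{-2}$ and $Nw(\Sigma\zeta)\to y_*\zeta$, where $y_*=r_*^2/2$. By dominated convergence,

$$p_n(y)\to(y-y_*)_+\,e^{-(y-y_*)}\quad\text{uniformly in }y\ge0.\tag{20}$$

*Step 2: its Laplace transform is small on $\mathcal K^*/\Sigma$.* For $\tau\in\mathcal K^*/\Sigma$,
$$\int_0^\infty p_n(y)e^{-\tau y}dy=\frac1{2\pi i}\int_{i\mathbb R}\frac{F_n(\zeta)}{\tau-\zeta}\,d\zeta .$$
Move the contour to the convex curve of points at distance $1$ from $\mathcal K^*/\Sigma$. This is legitimate because, between the two contours, the integrand is holomorphic and bounded by $|1+\zeta|^{-2}$.

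On the new contour, $\Sigma\zeta$ is within $\Sigma$ of one of the discs forming $\mathcal K^*$. So (13) gives $\omega(\Sigma\zeta)\ge1-C\Sigma$. Since $N\Sigma$ is bounded,

$$\Big|\int_0^\infty p_n(y)e^{-\tau y}dy\Big|\le Ce^{-N},\qquad\tau\in\mathcal K^*/\Sigma.\tag{21}$$

*Step 3: the perturbation.* Let $j=d+k+1$. Define the isotropic field $f_n$ by
$$p_{f_n}(y)=c\int_0^y\frac{(y-y')^j}{j!}\,e^{-(y-y')}p_n(y')\,dy'.$$
For $i\le k+1$ we have $|p_{f_n}^{(i)}(y)|\le Cc\min(y,1)^{j+1-i}e^{-y/3}$. The derivatives of $f_n$ up to order $k+1$ are thus bounded by $Cc$. For small $c$, it follows that $\theta_n=(V_0,\Phi_0+f_n)\in\Theta_\varepsilon$.

By (20), $f_n(x)$ has a nonzero limit for every $|x|>r_*$. Also by (20), $\nabla f_n\to0$ uniformly on $B_{r_*}$. Consequently $\varepsilon^{-2}\int|f_n|^2\varphi_{2\Sigma_t}\to0$ uniformly in $t\le T$.

The transform $L_{f_n}(\tau)$ equals $c(1+\tau)^{-j-1}$ times the integral in (21). By (14), $|\Psi_{f_n}|\le Ce^{-N}$ on $\Sigma\mathcal K\setminus\{0\}$. This set contains the disc $\{|\sigma-2\Sigma_t|\le\Sigma_t\}$ for every $t\in(0,T]$. Lemma 7.3 gives $Q(f_n,\Sigma_t)\le C\varepsilon^2e^{-2N}$, and Lemma 4.1 then gives
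$$\mathrm{KL}(\mathbb P^n_{\theta_0},\mathbb P^n_{\theta_n})\le Cne^{-2N}+o(1)=Ce^{-2\sqrt{\log n}}+o(1)\to0 .$$
Pinsker's inequality completes the proof. □

## References

[1] Amorino, C., Belomestny, D., Pilipauskaitė, V., Podolskij, M. and Zhou, S.-Y. (2024). Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs. arXiv:2401.04667.

[2] Amorino, C., Odeh, Y. and Shevchenko, R. (2027). Nonparametric estimation of interaction potentials in fractional particle systems and the impact of the initial distribution. arXiv:2612.50948.

[3] Apraiz, J., Escauriaza, L., Wang, G. and Zhang, C. (2014). Observability inequalities and measurable sets. *J. Eur. Math. Soc.* **16**, 2433–2475.

[4] Belomestny, D., Pilipauskaitė, V. and Podolskij, M. (2023). Semiparametric estimation of McKean–Vlasov SDEs. *Ann. Inst. Henri Poincaré Probab. Stat.* **59**, 79–96.

[5] Belomestny, D., Podolskij, M. and Zhou, S.-Y. (2024). On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419.

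[6] Della Maestra, L. and Hoffmann, M. (2022). Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields* **182**, 551–613.

[7] Foias, C. and Temam, R. (1979). Some analytic and geometric properties of the solutions of the evolution Navier–Stokes equations. *J. Math. Pures Appl.* **58**, 339–368.

[8] Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162**, 707–738.

[9] Gaier, D. (1987). *Lectures on Complex Approximation*. Birkhäuser, Boston.

[10] Genon-Catalot, V. and Larédo, C. (2021a). Probabilistic properties and parametric inference of small variance nonlinear self-stabilizing stochastic differential equations. *Stochastic Process. Appl.* **142**, 513–548.

[11] Genon-Catalot, V. and Larédo, C. (2021b). Parametric inference for small variance and long time horizon McKean–Vlasov diffusion models. *Electron. J. Stat.* **15**, 5811–5854.

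[12] Lebeau, G. and Robbiano, L. (1995). Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* **20**, 335–356.

[13] McWhirter, J. G. and Pike, E. R. (1978). On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A* **11**, 1729–1745.

[14] Nickl, R., Pavliotis, G. A. and Ray, K. (2024). Bayesian nonparametric inference in McKean–Vlasov models. arXiv:2404.16742.

[15] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[16] Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.* **1464**, 165–251. Springer, Berlin.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[18] Yao, R., Chen, X. and Yang, Y. (2022). Mean-field nonparametric estimation of interacting particle systems. *Proc. Mach. Learn. Res.* **178**, 2242–2275.
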